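# Affine Policies under Individual Distributionally Robust CVaR Constraints: A Sharp √(ln m) Loss and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Risk-constrained optimal power flow is usually solved with reserves that respond affinely to forecast errors. We determine the worst-case price of this restriction and show that efficient algorithms can barely improve on it. We consider multi-period linear models with fixed recourse and $m$ individual Conditional Value-at-Risk constraints at a common level $\epsilon\le 1/2$. The constraints are imposed for all distributions with a given mean and covariance, no support restriction and, optionally, an α-unimodal shape. Suppose that the mean equals the mode, or that no shape is imposed. Then any dispatch that is feasible under a locally bounded causal policy is feasible under an affine causal policy once the errors are divided by $C(\sqrt{2\ln m}+6)$, with an explicit $C\le1$. This factor is asymptotically exact, including $C$. For other nondegenerate mode locations the bound holds with a larger constant. Conversely, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates the largest tolerable error scale within $c\sqrt{\ln m}/\ln\ln m$, where $c=c(\alpha,\epsilon)>0$. Both lower bounds hold already on single-period DC networks.**

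## I. INTRODUCTION

Optimal power flow models with uncertain renewables must specify how generators react to forecast errors. The standard choice is an affine reserve policy [1], [2]. Li, Jiang, and Mathieu [3] combine such a policy with one Conditional Value-at-Risk (CVaR) constraint per physical limit, imposed for every α-unimodal distribution with given first two moments. They obtain semidefinite approximations, building on [4], [5], and they later gave an exact reformulation [6]. These results remove the conservatism of the reformulation, but not that of the policy. Nonlinear policies have been proposed [7], which raises two questions. How much could they gain, and can that gain be computed?

Earlier guarantees for affine policies [8] rely on special structure. In two-stage robust covering problems, their cost ratio can be polynomial in the number of constraints [9]. The result closest in spirit to ours is that of El Housni and Goyal [10]. For two-stage problems with budgeted uncertainty and a nonnegative recourse matrix, they prove a logarithmic cost ratio that matches the hardness of approximation, and they show that the ratio is unbounded for recourse matrices with mixed signs. Such matrices are typical of power flow. Recent papers [11], [12] identify structures under which affine policies are exactly optimal.

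In this paper, we answer both questions for the risk constraints of [3], with an arbitrary fixed recourse matrix and any number of periods. We measure loss by the factor by which the errors must be scaled down. With $m$ constraints at a common level $\epsilon\le1/2$, affine policies lose $O(\sqrt{\ln m})$, whatever the number of uncertain variables (Theorem 4.1). The constant depends only on α and the standardized distance from mean to mode. When the mean equals the mode, or no shape is imposed, we find the exact asymptotic loss (Theorem 5.1). We then show, under a standard complexity assumption, that no polynomial-time algorithm improves on affine policies by more than a factor $O(\ln\ln m)$ in the worst case (Theorem 5.2).

The upper bound combines the Gaussian level-1 inequality [13] with Talagrand's triangular transport [14], whose causal nature is discussed in [15]. Random rounding with a logarithmic loss goes back to [16]. The hardness proof uses parallel repetition [17], Fourier decoding [18], Maurey's sampling argument [19], and secret sharing as in zero-knowledge proofs [20]. The closest hardness result that we know gives a factor $(\log m)^\delta$, for some $\delta>0$, for the width of a point set [21].

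Section II formulates the model, and Section III defines the risk constraints. Section IV proves the guarantee and Section V the lower bounds. Section VI realizes the bad instances as power networks, and Section VII concludes.

## II. RISK-CONSTRAINED OPTIMAL POWER FLOW

Let $\xi\in\mathbb R^k$ list the forecast errors in the order in which they are revealed, and let $\mu$ be its mean. At *scale* $\lambda\ge0$, the system faces the error $\mu+\lambda(\xi-\mu)$. The dispatch $x$ (generation and reserve capacities) is chosen in advance from a set $X$, which may include a cap on its cost.

A *policy* is a Borel map $r:\mathbb R^k\to\mathbb R^n$ that is bounded on bounded sets and *causal*: $r_i$ depends only on $\xi_1,\dots,\xi_{k_i}$, for given indices $k_i$. The physical limits are $L_j\le0$, where

$$L_j(\xi)=c_j(x)+a_j^Tr(\xi)+\lambda b_j^T(\xi-\mu),\qquad j=1,\dots,m.\tag{1}$$

The balance equations are

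$$c_0(x)+Ar(\xi)+\lambda B(\xi-\mu)=0\quad\text{for all }\xi.\tag{2}$$

Line, generator, reserve, ramping, and storage limits in a DC model all have the form (1). Reserves that see only the total error, as in [3], are covered by taking that total as $\xi_1$ and setting $k_i=1$. Affine policies may have an intercept and coefficients of either sign.

## III. DISTRIBUTIONALLY ROBUST RISK CONSTRAINTS

### A. Conditional Value-at-Risk

*Definition 3.1:* For $\epsilon\in(0,1)$,
$$\mathrm{CVaR}_\epsilon(Y)=\inf_\beta\{\beta+\epsilon^{-1}\mathbb E(Y-\beta)^+\}.$$

CVaR is monotone, subadditive, and positively homogeneous. For integrable $Y$ it has the representation [22]

$$\mathrm{CVaR}_\epsilon(Y)=\max\{\mathbb E[\zeta Y]:0\le\zeta\le1/\epsilon,\ \mathbb E\zeta=1\}.\tag{3}$$

By Cauchy–Schwarz, it is at most the mean plus $\sqrt{(1-\epsilon)/\epsilon}$ standard deviations. Throughout, $\epsilon\le1/2$.

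### B. Moment and Unimodality Information

A vector $\xi$ is α-unimodal with mode 0 if and only if it has the law of $UZ$, where $U$ is independent of $Z$ and $\mathbb P(U\le u)=u^\alpha$ on $[0,1]$ [23]. We allow $\alpha=\infty$, meaning $U\equiv1$ and no shape constraint. Write $\bar u=\mathbb EU$.

Let $\mathcal P$ be the set of α-unimodal laws with mean $\mu$ and covariance $\Gamma$. These moments determine the mean $\tilde\mu=\mu/\bar u$ and the covariance of $Z$. We assume *nondegeneracy*: the covariance of $Z$ is positive definite. A lower triangular change of variables preserves causality, so we take this covariance to be $I$. Define

$$\rho(f)=\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_\epsilon(f(\xi)).$$

*Definition 3.2:* A pair $(x,r)$ with $x\in X$ is *feasible at scale $\lambda$* if (2) holds and $\rho(L_j)\le0$ for every $j$. The supremum of the feasible scales is $\lambda_{\rm ad}$. With affine policies only, it is $\lambda_{\rm aff}$.

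We call the problem *centered* if $\mu=0$. If $\alpha=\infty$, a translation makes it centered. With $W$ a scalar variable independent of $U$, put

$$\begin{aligned}\kappa&=\sup\{\mathrm{CVaR}_\epsilon(UW):\mathbb EW=0,\ \mathbb EW^2=1\},\\ \tau&=\sup\{\mathrm{CVaR}_\epsilon(UW):W\ge0,\ \mathbb EW^2\le1\}.\end{aligned}$$

Then $0<\kappa\le\tau\le\epsilon^{-1/2}$. For $\alpha=\infty$, we have $\kappa=\sqrt{(1-\epsilon)/\epsilon}$ and $\tau=\epsilon^{-1/2}$.

For a unit vector $y$, the variable $y^TZ$ in a centered problem can have any law with mean 0 and variance 1. Hence

$$\rho(e+y^T\xi)=e+\kappa|y|\qquad(e\in\mathbb R,\ y\in\mathbb R^k).\tag{4}$$

## IV. AFFINE APPROXIMATION

In this section, we convert an arbitrary policy into an affine one. Let $g$ be a standard Gaussian vector in $\mathbb R^k$ with law $\gamma$. A *quadratic* is a polynomial of degree at most two.

*Lemma 4.1:* In a centered problem, let $f$ be Borel and locally bounded, with $\rho(f)\le0$. There are $\beta\le0$ and a quadratic $q\ge0$ such that
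$$\mathbb E(f(Uz)-\beta)^+\le q(z)\ \text{ for all }z,\qquad \mathbb Eq(g)\le\epsilon|\beta|.$$

*Proof:* For $\mathbb P\in\mathcal P$, the function $\phi_{\mathbb P}(\beta)=\beta+\epsilon^{-1}\mathbb E_{\mathbb P}(f-\beta)^+$ is finite, convex, and coercive. So $\{\phi_{\mathbb P}\le0\}$ is a nonempty compact interval.

Suppose that two of these intervals are disjoint. At a point between them, both functions are positive and have subgradients of opposite signs. Some mixture of the two laws then has its minimum at that point, and the minimum is positive. This is impossible because $\mathcal P$ is convex.

Hence all the intervals share a point $\beta$, and $\beta\le0$. The function $F(z)=\mathbb E(f(Uz)-\beta)^+$ satisfies $\mathbb EF(Z)\le\epsilon|\beta|$ for every $Z$ with mean 0 and covariance $I$. By moment duality at an interior moment vector [24], [4], the supremum of $\mathbb EF(Z)$ equals the minimum of $\mathbb Eq(g)$ over quadratics $q\ge F$. ■

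*Lemma 4.2:* (Adapted from [14]; see also [15]) Let $H$ be Borel with $\gamma(H)>0$. There is a Borel map $T$, with $T_i(g)$ depending only on $g_1,\dots,g_i$, such that $T(g)$ has law $\gamma(\cdot\mid H)$ and
$$\mathbb E|T(g)-g|^2\le2\ln(1/\gamma(H)).$$

The next lemma constructs a substitute for the gradient that respects causality. Set
$$h=\sqrt{2\ln m}+4,\qquad\delta=1/(16h^2).$$

*Lemma 4.3:* Let $E$ be a ball centered at 0 with $\gamma(E)\ge1-\delta$, and let $\nu=\gamma(\cdot\mid E)$. Let $s_1,\dots,s_m\ge0$ be bounded Borel functions on $E$. There is a linear map $D$ from bounded Borel functions on $E$ to $\mathbb R^k$ such that:

1) $D(e+y^Tz)=y$.
2) If $f$ depends only on $z_1,\dots,z_t$, then $(Df)_i=0$ for $i>t$.
3) $|Ds_j|\le h\,\mathbb E_\nu s_j$ for every $j$.
4) $|Dp|\le1.7\,\mathbb Ep(g)$ for every quadratic $p\ge0$.

*Proof:* Let $\sigma_j=\mathbb E_\nu s_j$ and
$$H=\{z\in E:s_j(z)\le m\sigma_j/\delta\text{ for all }j\}.$$
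Markov's inequality gives $\nu(H)\ge1-\delta$, so $\gamma(H)\ge(1-\delta)^2$. Take $T$ from Lemma 4.2 and put $M=\mathbb E[g\,T(g)^T]$. This matrix is upper triangular. By Cauchy–Schwarz and $\delta\le1/256$,
$$\|M-I\|\le(\mathbb E|T(g)-g|^2)^{1/2}\le2\sqrt{\delta/(1-\delta)}\le0.501/h.$$
Define
$$Df=M^{-1}\,\mathbb E[g\,f(T(g))].$$

Property 1 is immediate. In property 2, $f(T(g))$ is independent of $g_i$ for $i>t$, and $M^{-1}$ is upper triangular.

For property 3, let $Y=s_j(T(g))$. Then $0\le Y\le m\sigma_j/\delta$ and $\mathbb EY\le\sigma_j/(1-\delta)$. Put $\vartheta=\sqrt{2\ln(m/\delta)}$. For a unit vector $y$, the bound $\mathbb E(y^Tg-\vartheta)^+\le e^{-\vartheta^2/2}/(\vartheta^2\sqrt{2\pi})$ gives
$$\mathbb E[(y^Tg)Y]\le\vartheta\,\mathbb EY+\frac{m\sigma_j}{\delta}\,\mathbb E(y^Tg-\vartheta)^+\le\sigma_j\left(\frac{\vartheta}{1-\delta}+\frac1{\vartheta^2\sqrt{2\pi}}\right).$$
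With $l=h-4$, we have
$$11\le\vartheta^2=l^2+2\ln16+4\ln(l+4)\le l^2+l+11.1\le(l+3.34)^2.$$
The bracket is therefore at most $(h-0.66)+0.016+0.037<h-0.501$. Since $\|M^{-1}\|\le h/(h-0.501)$, property 3 follows.

For property 4, write $p$ as a sum of squares of affine functions. Under $\gamma$, each square has standard deviation at most $\sqrt2$ times its mean, and hence so does $p$. Thus, for a unit vector $y$,
$$\mathbb E[(y^Tg)\,p(T(g))]=\mathbb E\big[(y^Tg)\big(p(T(g))-\mathbb Ep(g)\big)\big]\le\frac{\sqrt2\,\mathbb Ep(g)}{\sqrt{\gamma(H)}}.$$
As $h\ge4$, we have $\sqrt2\,\|M^{-1}\|/(1-\delta)<1.7$. ■

We can now state the guarantee. Let $d=(\mu^T\Gamma^{-1}\mu)^{1/2}$ be the standardized distance from the mean to the mode.

*Theorem 4.1:* Let $\epsilon\le1/2$, assume nondegeneracy, and put $G=C(\sqrt{2\ln m}+6)$, where
$$C=\begin{cases}\kappa/\tau\le1&\text{if the problem is centered},\\[3pt]\dfrac{(\alpha+1)\sqrt{1-\epsilon}}{\sqrt{\alpha(\alpha+2)-d^2}}&\text{if }\alpha<\infty\text{ and }\mu\ne0.\end{cases}$$
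If $(x,r)$ is feasible at scale $\lambda$, then $(x,\hat r)$ is feasible at scale $\lambda/G$ for some affine causal policy $\hat r$. In particular, $\lambda_{\rm aff}\le\lambda_{\rm ad}\le G\lambda_{\rm aff}$.

*Proof:* Steps 1–3 treat the centered case, where $G=(\kappa/\tau)(h+2)$.

*1) Radial averaging.* Put $\theta=h/(h+1.8)$, so that $\epsilon/\theta<1$. Choose a bounded $W\ge0$ with $\mathbb EW^2\le1$ and
$$\mathrm{CVaR}_\epsilon(UW)\ge\tau(h+1.8)/(h+2).$$
For a nonnegative variable, $\epsilon\,\mathrm{CVaR}_\epsilon$ is nondecreasing in $\epsilon$. So (3), applied at level $\epsilon/\theta$, gives a weight $0\le\zeta\le\theta/\epsilon$ with $\mathbb E\zeta=1$ and
$$t:=\mathbb E[\zeta UW]\ge\theta\,\mathrm{CVaR}_\epsilon(UW)\ge\frac{\tau h}{h+2}.\tag{5}$$

For a locally bounded $f$, define $\bar f(z)=\mathbb E[\zeta f(UWz)]$. This operation is linear, preserves constants and causality, and sends $y^T\xi$ to $t\,y^Tz$.

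Take $\beta_j,q_j$ from Lemma 4.1 applied to $L_j$, and let $p_j(z)=(\theta/\epsilon)\,\mathbb Eq_j(Wz)$. This is a nonnegative quadratic. Since $U$ and $W$ are independent,
$$\bar L_j(z)\le\beta_j+\frac\theta\epsilon\,\mathbb E(L_j(UWz)-\beta_j)^+\le\beta_j+p_j(z).$$
Since $\mathbb EW^2\le1$, we also have $\mathbb Ep_j(g)\le\theta|\beta_j|$.

*2) Slopes are controlled by slack.* Let $s_j=\beta_j+p_j-\bar L_j\ge0$. Because $h(1-\theta)=1.8\theta$, we can choose the ball $E$ in Lemma 4.3 so large that $h(1-\theta/\gamma(E))\ge1.7\theta$. Then
$$-\mathbb E_\nu\bar L_j=|\beta_j|-\mathbb E_\nu p_j+\mathbb E_\nu s_j\ge(1-\theta/\gamma(E))|\beta_j|+\mathbb E_\nu s_j.$$
Properties 1, 3, and 4 now give
$$|D\bar L_j|\le1.7\theta|\beta_j|+h\,\mathbb E_\nu s_j\le-h\,\mathbb E_\nu\bar L_j.\tag{6}$$

*3) The affine policy.* Define
$$\hat r_i(\xi)=\mathbb E_\nu\bar r_i+\frac{(D\bar r_i)^T\xi}{tG}.$$
This policy is causal by property 2. The measure $\nu$ has mean 0, so by property 1 the $j$th row of $(x,\hat r)$ at scale $\lambda/G$ is
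$$\hat L_j(\xi)=\mathbb E_\nu\bar L_j+\frac{(D\bar L_j)^T\xi}{tG}.$$
The same formula applies to each row of (2). Those rows vanish identically for $r$, and so they vanish for $\hat r$. By (5), $\kappa h\le tG$. Therefore (4) and (6) give $\rho(\hat L_j)\le0$.

*4) Mean different from the mode.* Let $r'(z)=\mathbb E\,r(Uz)$. By Jensen's inequality, $(x,r')$ is feasible at scale $\lambda\bar u$ for the problem with $\alpha=\infty$, mean $\tilde\mu$, and covariance $I$.

Put $G_0=\sqrt{1-\epsilon}\,(h+2)$. Steps 1–3 give an affine policy for that problem at scale $\lambda\bar u/G_0$. Its rows $e_j+y_j^T(z-\tilde\mu)$ satisfy
$$e_j+\sqrt{(1-\epsilon)/\epsilon}\,|y_j|\le0.$$

The largest eigenvalue of $\Gamma=\mathbb E[U^2]I+\mathrm{Var}(U)\tilde\mu\tilde\mu^T$ is $\bar u^2\chi^2$, where
$$\chi^2=\frac{(\alpha+1)^2+|\tilde\mu|^2}{\alpha(\alpha+2)}.$$
Its eigenvector is $\mu$, so $d=|\tilde\mu|/\chi$. Hence $\chi^2=(\alpha+1)^2/(\alpha(\alpha+2)-d^2)$.

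Substitute $(\xi-\mu)/(\bar u\chi)$ for $z-\tilde\mu$ in the affine policy. The result satisfies (2) at scale $\lambda/(\chi G_0)=\lambda/G$. Its $j$th row has mean $e_j$ and standard deviation at most $|y_j|$, so its CVaR is nonpositive under every law in $\mathcal P$. ■

The policy $\hat r$ satisfies one second-order cone constraint per row: (4) in the centered case, and the mean–variance constraint of Step 4 otherwise. So if $X$ is second-order cone representable and the $c_j$ are affine, a second-order cone program achieves the guarantee. The optimal affine dispatch costs at scales $1/G$ and $1$ also bound, from below and above, the optimal cost over all policies at scale 1.

## V. LOWER BOUNDS

Both lower bounds use the same centered, single-period family. Let $V=-V$ be a finite set spanning $\mathbb R^k$, and let $\|\cdot\|_V$ be the norm with unit ball $\operatorname{conv}V$. Each component $r_v$ of the policy sees all of $\xi$, and the constraints are

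$$\sum_{v\in V}r_v\,v=\lambda\xi,\qquad\rho(-r_v)\le0\ \ (v\in V),\qquad\rho\Big(\sum_vr_v\Big)\le1.\tag{7}$$

Thus $m=|V|+1$. By homogeneity, $1/\lambda_{\rm ad}$ is the reserve capacity needed at scale 1, so here a ratio of scales is also a ratio of reserve costs.

*Lemma 5.1:* For (7), and any $Q\succ0$, the following hold.

1) If $\|z\|_V^2\le z^TQz$ for all $z$, then $\lambda_{\rm ad}\ge1/(\tau\sqrt{\operatorname{tr}Q})$.
2) If all vectors in $V$ have length 1, then $\lambda_{\rm aff}\le1/(\kappa k)$.
3) If some finitely supported $Z$ with mean 0 and covariance $I$ satisfies $v^TQZ\le1$ almost surely for all $v\in V$, then $\lambda_{\rm ad}\le1/(\bar u\operatorname{tr}Q)$.

*Proof:* 1) A triangulation of the boundary of $\operatorname{conv}V$ gives a piecewise linear $r\ge0$ with $\sum r_vv=\lambda\xi$ and $\sum r_v=\lambda\|\xi\|_V$. Since $\|\xi\|_V\le U\sqrt{Z^TQZ}$, we have $\rho(\|\xi\|_V)\le\tau\sqrt{\operatorname{tr}Q}$.

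2) Let $r_v=e_v+y_v^T\xi$ be feasible. By (4), $e_v\ge\kappa|y_v|$ and $\sum e_v\le1$. Taking traces in $\sum v\,y_v^T=\lambda I$ gives $\lambda k\le\sum|y_v|\le1/\kappa$.

3) Take $\xi=UZ$ and $\zeta_v=1-v^TQZ$. Then $0\le\zeta_v\le2\le1/\epsilon$ and $\mathbb E\zeta_v=1$. Any feasible policy satisfies
$$\lambda Z^TQ\xi=\sum_vr_v+\sum_v\zeta_v(-r_v).$$
Taking expectations and using (3) gives $\lambda\bar u\operatorname{tr}Q\le1$. ■

### A. Sharpness

*Theorem 5.1:* Fix $\alpha\in(0,\infty]$ and $\epsilon\le1/2$. Over centered instances with at most $m$ rows and $0<\lambda_{\rm aff}<\infty$, the supremum of $\lambda_{\rm ad}/\lambda_{\rm aff}$ is
$$(1+o(1))\,\frac\kappa\tau\sqrt{2\ln m}\qquad(m\to\infty).$$

*Proof:* The upper bound is Theorem 4.1. For the lower bound we use a standard random polytope. Fix $\eta\in(0,1)$, and put $N=\lfloor(m-1)/2\rfloor$ and $k=\lceil(\ln N)^2\rceil$. For a unit vector $y$, the event
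$$y^Tg\ge(1-\eta)\sqrt{2\ln N},\qquad|g|\le(1+\eta)\sqrt k$$
has probability at least $N^{-(1-\eta)^2-o(1)}-e^{-\eta^2k/2}$. This exceeds $N^{\eta-1}$ for large $N$.

The sphere has a $(1/k)$-net of size at most $(3k)^k$, and $(3k)^k\exp(-N^\eta)<1$ for large $N$. Hence there are $N$ vectors such that, for each $y$ in the net, one of them satisfies both inequalities.

Normalize these vectors and add their negatives to form $V$. Then $\operatorname{conv}V$ contains the ball of radius
$$R=\frac{1-\eta}{1+\eta}\sqrt{\frac{2\ln N}{k}}-\frac1k.$$
Parts 1 and 2 of Lemma 5.1, with $Q=I/R^2$, give $\lambda_{\rm ad}/\lambda_{\rm aff}\ge(\kappa/\tau)R\sqrt k$. Now let $\eta\to0$. ■

### B. Computational Hardness

Theorem 5.1 leaves open whether another efficient method could do much better. We first recall the two results that we need to rule this out.

*Lemma 5.2:* (Adapted from [18], [17])

1) For some $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from *$\eta$-unsatisfiable* ones, in which every assignment violates at least an $\eta$ fraction of the clauses. Each clause may be assumed to have three distinct variables.
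2) If a two-prover game has value at most $1-\eta'$, then its $\ell$-fold parallel repetition has value at most $e^{-c_1\ell}$. Here $c_1>0$ depends only on $\eta'$ and the number of possible answers.

Fix such a formula, in which every variable occurs, and an integer $K\ge2$. We construct a polytope from it in three steps.

*Shares.* Write each variable, valued in $\{\pm1\}$, as a product of three $\pm1$ *shares*. Let $\mathcal S$ be the set of all shares. A clause then involves nine shares.

Consider the following game. The first prover receives a random clause and must answer with values of its nine shares that satisfy it. The second receives a random one of these shares and answers with a sign. They win if they agree. For an $\eta$-unsatisfiable formula, the value is at most $1-\eta/9$. Take the corresponding $c_1$ from Lemma 5.2, and set $\ell=\lceil(2/c_1)\ln K\rceil$.

*Coordinates.* Index the coordinates of $\mathbb R^k$ by $i\in(\mathcal S\cup\{0\})^\ell$. For a tuple of clauses $\mathbf C=(C_1,\dots,C_\ell)$, define a distribution $\omega_{\mathbf C}$ on indices as follows. Independently for each $t$, the entry $i_t$ is 0 with probability $1/2$, and is otherwise a uniform share of $C_t$. Its support has $10^\ell$ elements.

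Let $\omega$ be the average of $\omega_{\mathbf C}$ over all tuples, and let $\Omega=\operatorname{diag}(\omega)$. Then $\Omega\succ0$ and $\operatorname{tr}\Omega=1$.

Let $a=(a_1,\dots,a_\ell)$ range over the tuples of satisfying share assignments for $\mathbf C$. There are at most $512^\ell$ of them. On the support of $\omega_{\mathbf C}$, put
$$\psi_a(i)=\prod_{t}a_t(i_t),\qquad\text{where }a_t(0)=1.$$

*Inequalities.* For each $\mathbf C$ and each nonzero integer vector $y$ with $\operatorname{supp}y\subseteq\operatorname{supp}\omega_{\mathbf C}$ and $\|y\|_1\le K$, impose
$$y^Tz\le b_{\mathbf C}(y):=\max\Big\{1,\ \max_a|y^T\psi_a|\Big\}.\tag{8}$$
Let $P$ be the resulting symmetric polytope. The vectors $y$ with $\|y\|_1=1$ show that $P\subseteq[-1,1]^k$.

*Lemma 5.3:*

1) If the formula is satisfiable, then $P$ contains the support of a finitely supported $Z$ with mean 0 and covariance $I$.
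2) If the formula is $\eta$-unsatisfiable, then $z^T\Omega z\le27\ell/K$ for all $z\in P$.

*Proof:* 1) Fix a satisfying assignment. Let $\sigma_1,\dots,\sigma_\ell$ be independent, uniformly random splittings of it into shares, with $\sigma_t(0)=1$. Let $\sigma_0$ be an independent random sign, and put
$$Z_i=\sigma_0\prod_t\sigma_t(i_t).$$
On the support of each $\omega_{\mathbf C}$, the vector $Z$ equals $\pm\psi_a$ for some $a$. So $Z\in P$, and clearly $\mathbb EZ=0$.

Any two distinct shares are independent uniform signs. Thus $\mathbb E[\sigma_t(i_t)\sigma_t(i'_t)]=0$ whenever $i_t\ne i'_t$, and so $\mathbb EZZ^T=I$.

2) Fix $z\in P$. For each $\mathbf C$, define
$$A_{\mathbf C}=\sum_i\omega_{\mathbf C}(i)z_i^2,\qquad B_{\mathbf C}=\max_a\Big|\sum_i\omega_{\mathbf C}(i)z_i\psi_a(i)\Big|.$$

We first claim that
$$A_{\mathbf C}\le2B_{\mathbf C}+25\ell/K.\tag{9}$$
Let $p=\sum_i\omega_{\mathbf C}(i)|z_i|\le\sqrt{A_{\mathbf C}}$. We may assume $p>0$. Draw $K$ independent indices with probabilities $\omega_{\mathbf C}(i)|z_i|/p$. Let $y$ be the sum of the corresponding coordinate vectors, each multiplied by the sign of $z_i$. Then $y$ is admissible in (8), and $\mathbb E\,y^Tz=KA_{\mathbf C}/p$.

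Each $y^T\psi_a$ is a sum of $K$ independent $\pm1$ variables, and its mean is at most $KB_{\mathbf C}/p$ in absolute value. Hoeffding's lemma and the usual bound for the maximum of sub-Gaussian variables give
$$\mathbb E\,b_{\mathbf C}(y)\le1+\frac{KB_{\mathbf C}}p+\sqrt{2K\ln(2\cdot512^\ell)}\le\frac{KB_{\mathbf C}}p+5\sqrt{K\ell}.$$
Taking expectations in (8), we obtain
$$A_{\mathbf C}\le B_{\mathbf C}+5\sqrt{A_{\mathbf C}\ell/K}\le B_{\mathbf C}+\tfrac12A_{\mathbf C}+\tfrac{25}2\ell/K,$$
which proves (9).

Next we bound the average of $B_{\mathbf C}$. For $s\in\mathcal S^\ell$ and $J\subseteq\{1,\dots,\ell\}$, let $s^J$ be $s$ with its entries outside $J$ replaced by 0. For $e\in\{\pm1\}^\ell$, put
$$\hat z_s(e)=2^{-\ell}\sum_Jz_{s^J}\prod_{t\in J}e_t.$$
Parseval's identity and $|z_i|\le1$ give $\sum_e\hat z_s(e)^2\le1$.

Let $s_t$ be a uniform share of $C_t$, independently for each $t$, and write $a(s)=(a_t(s_t))_t$. Then
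$$\sum_i\omega_{\mathbf C}(i)z_i\psi_a(i)=\mathbb E_s\,\hat z_s(a(s)).$$

In the repeated game, let the first prover answer $\mathbf C$ with an $a$ attaining $B_{\mathbf C}$. Let the second answer $s$ with $e$ with probability at least $\hat z_s(e)^2$. They win with probability at least
$$\mathbb E_{\mathbf C,s}\,\hat z_s(a(s))^2\ge(\mathbb E_{\mathbf C}B_{\mathbf C})^2.$$
By Lemma 5.2, $\mathbb E_{\mathbf C}B_{\mathbf C}\le e^{-c_1\ell/2}\le1/K$. Averaging (9) over $\mathbf C$ completes the proof. ■

*Theorem 5.2:* Fix $\alpha\in(0,\infty]$ and $\epsilon\le1/2$, and consider the centered instances (7).

1) It is NP-hard to approximate $\lambda_{\rm ad}$ within any constant factor.
2) There is $c=c(\alpha,\epsilon)>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm approximates $\lambda_{\rm ad}$ within the factor $c\sqrt{\ln m}/\ln\ln m$ for all large $m$.

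*Proof:* Let $V$ consist of the vectors $\Omega^{-1}y/b_{\mathbf C}(y)$ from (8). This set is symmetric and spanning, and its polar is $\Omega P$.

If the formula is satisfiable, part 1 of Lemma 5.3 and part 3 of Lemma 5.1, with $Q=\Omega$, give
$$\lambda_{\rm ad}\le1/\bar u.$$

If the formula is $\eta$-unsatisfiable, part 2 of Lemma 5.3 and Cauchy–Schwarz give
$$\|z\|_V=\max_{z'\in P}z'^T\Omega z\le\sqrt{27\ell/K}\,\sqrt{z^T\Omega z}.$$
Part 1 of Lemma 5.1 then yields
$$\lambda_{\rm ad}\ge\tau^{-1}\sqrt{K/(27\ell)}.$$
The two cases therefore differ by a factor at least a constant times $\sqrt{K/\ln K}$.

For a formula of size $N$, we have $k\le(3N+1)^\ell$ and $|V|\le N^\ell(2\cdot10^\ell+1)^K$. All data are rational. They can be computed deterministically in time polynomial in these two bounds. A large constant $K$ proves part 1.

For part 2, take $K=\lceil\ln N\rceil$. The reduction then runs in time $N^{O(\ln\ln N)}$, and $\ln m=O(K\ln K)$. Consequently $\sqrt{\ln m}/\ln\ln m=O(\sqrt{K/\ln K})$. For small enough $c$, the assumed algorithm would distinguish the two cases. ■

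## VI. CASE STUDY

### A. Worst-Case Networks

We now realize (7) as a single-period DC power flow problem. Choose $\theta>0$ with $\theta|v_i|\le1$ for all $v\in V$ and all $i$. The network is built as follows.

- There is a generator bus for each $v\in V\cup\{0\}$, with output $r_v$. Bus 0 also carries a unit load.
- There are hub buses $i^+$ and $i^-$ for $i=1,\dots,k$. Bus $v$ is joined to $i^\pm$ by an unconstrained line of susceptance $(2\pm\theta v_i)/(4k)$.
- Buses $i^+$ and $i^-$ are joined by a tie line of susceptance 1, whose flow must be zero.
- A wind plant at $i^+$ has its forecast consumed locally and injects the error $w_i$, where $w=-\theta\lambda\xi/(2k)$.

The only risk constraints are the lower limits $\rho(-r_v)\le0$ on the generators.

*Theorem 6.1:* The values of $1/\lambda_{\rm ad}$ and $1/\lambda_{\rm aff}$ for this network differ from those for (7) by at most $\theta\kappa/(2\sqrt k)$. Hence Theorems 5.1 and 5.2 hold for single-period DC networks.

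*Proof:* Let $\Delta_i$ be the angle difference across tie line $i$, and let $\bar\varphi$ be the average hub angle. The susceptances at each generator bus sum to 1. So bus $v\in V$ has angle $r_v+\bar\varphi+\theta v^T\Delta/(4k)$.

Subtract the balance equation at $i^-$ from that at $i^+$, and use $\sum_{v\in V}v=0$. This gives
$$\left[\Big(2+\frac{|V|+1}{2k}\Big)I-\frac{\theta^2}{8k^2}\sum_{v\in V}vv^T\right]\Delta=w+\frac\theta{2k}\sum_{v\in V}r_vv.$$
The matrix is positive definite because $\theta^2|v|^2\le k$. So the tie flows vanish exactly when $\sum r_vv=\lambda\xi$.

Total balance gives $r_0=1-\sum_{v\in V}r_v-\mathbf 1^Tw$. The limit on $r_0$ is thus the last constraint of (7) with the extra term $\mathbf 1^Tw$. By (4), $\rho(\pm\mathbf 1^Tw)=\lambda\theta\kappa/(2\sqrt k)$. Subadditivity and homogeneity give the first claim.

For Theorem 5.1, let $\theta\to0$. For Theorem 5.2, it suffices to require also $\theta\le1/K$, which keeps the data of polynomial length. ■

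### B. Chance Constraints in Place of CVaR

The guarantee depends on the use of CVaR. Let $\alpha<\infty$, $\epsilon<1/2$, $k=1$, and $\mu=0$. Take $n>1/\epsilon$ generators with $\sum_jr_j=\lambda\xi$, and require only that $\mathbb P(r_j>0)\le\epsilon$ for all $j$ and all $\mathbb P\in\mathcal P$.

Assign the whole error to generator $\lfloor\eta^{-1}\ln|\xi|\rfloor\bmod n$. Since $-\ln U$ is exponential, each generator is selected with probability at most $(1-e^{-\alpha\eta})/(1-e^{-\alpha n\eta})$. This tends to $1/n$ as $\eta\to0$, so every scale is feasible.

For an affine policy $r_j=e_j+y_j\xi$, take $Z=\pm1$ with equal probabilities. This forces $e_j\le0$, with strict inequality unless $y_j=0$. As $\sum e_j=0$, only $\lambda=0$ is feasible. With chance constraints and unimodality, the loss is therefore infinite.

## VII. CONCLUSIONS AND FUTURE WORK

For centered problems with $m$ individual distributionally robust CVaR constraints and fixed recourse, affine policies lose a factor asymptotic to $(\kappa/\tau)\sqrt{2\ln m}$ in the worst case. Under the assumption of Theorem 5.2, the best factor achievable in polynomial time is $(\ln m)^{1/2-o(1)}$ or larger. The conic programs already in use are therefore close to the best efficient methods in the worst case.

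A factor $\ln\ln m$ remains between the guarantee and the hardness bound. When the mean differs from the mode, our constant is not claimed to be sharp, and it diverges as $d^2$ approaches the degenerate value $\alpha(\alpha+2)$. The worst-case networks are artificial, and real grids may have much smaller gaps. Bounded supports, joint constraints, and expected recourse costs are not covered.
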